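\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Almost Optimal Reliable Active Learning of\\ Linear Classifiers from Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels are expensive and mistakes are unacceptable, one wants an active learner that asks few questions and abstains instead of guessing. Hopkins, Kane, and Lovett showed that comparison queries make this possible for linear separators in $\R^d$. Under weak concentration and anti-concentration assumptions, $\tilde O(d\log^2(1/\eps)\log(1/\delta))$ queries suffice to abstain on at most an $\eps$ fraction of the distribution with probability $1-\delta$. The lower bound is $\Omega(d\log(1/\eps))$. We show that, under the same assumptions, $d^{1+o(1)}\cdot\tilde O(\log(1/\eps))$ queries suffice, with no dependence on $\delta$. For log-concave distributions we obtain $O(d\log(d/\eps))$, which is tight for $\eps\le 1/d$. The main ingredient is a worst-case result: on any finite set, a deterministic algorithm labels every point of relative margin above $\gamma$ using $d^{1+o(1)}\cdot\tilde O(\log(1/\gamma))$ label and comparison queries, however large the set is.
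\end{abstract}

\section{Introduction}
Unlabeled data is usually plentiful, while the expert time needed to label it is not. An \textit{active learner} therefore inspects a large unlabeled pool and chooses which points to ask about. For linear separators, labels alone do not make this efficient in general. Kane, Lovett, Moran, and Zhang (KLMZ) \cite{KLMZ} showed that it helps to allow \textit{comparisons}, which ask which of two points has the larger value under the hidden linear function.

Hopkins, Kane, and Lovett (HKL) \cite{HKL} applied this idea to \textit{Reliable and Probably Useful} (RPU) learning \cite{RS}, in which the learner may abstain but may never err. For every distribution with mild concentration and anti-concentration, they gave a learner making $\tilde O(d\log^2(1/\eps)\log(1/\delta))$ queries. The two factors of $\log(1/\eps)$ have different origins. One counts the scales that the hidden function takes on the pool. The other counts the times the set of unlabeled points must be halved.

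We show that it is enough to pay for the scales. This determines the query complexity up to a factor $d^{o(1)}\,\mathrm{poly}(\log\log(1/\eps))$.

\subsection{Background and Related Work}
\subsubsection{RPU-learning}
Let $H_d$ be the set of functions $h(x)=\ip{v,x}+b$ on $\R^d$ with $\|v\|=1$. An RPU-learner for $(D,\R^d,H_d)$ outputs a partial classifier that never disagrees with $\mathrm{sign}(h)$. With probability $1-\delta$, the classifier must abstain on a set of $D$-measure at most $\eps$. In the \textit{passive} regime the learner sees all labels and comparisons on $n(\eps,\delta)$ samples. In the \textit{pool} regime it makes $q(\eps,\delta)$ adaptive queries on an unlabeled sample. With labels only, both quantities are $(1/\eps)^{\Omega(d)}$ even for the uniform distribution on a ball \cite{HKL}; see also \cite{EW}.

\subsubsection{Learning with Comparisons}
KLMZ label $n$ points with $\tilde O(d\log(1/\gamma)\log n)$ expected queries when $\min|h|/\max|h|\ge\gamma$ on the points. Their inference dimension method underlies the bound of HKL and its noise-tolerant extension \cite{noise}. It also gives the decision trees for $k$-SUM of Kane, Lovett, and Moran \cite{KLM}, and the algorithm of Cohen-Addad et al.\ \cite{CA} for minimizing a linear function by comparisons. In each case a dimension parameter is multiplied by the logarithm of the number of points. In the plane, $O(\log(1/\eps\delta))$ queries suffice \cite{KLMZ,memory}. For $d\ge3$, we know of no improvement on the bound of HKL under their assumptions. For log-concave $D$ and $d\ge2$, any learner with binary queries needs $\Omega(d\log(1/\eps))$ of them \cite{KMT,BL}.

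\subsubsection{The Point Location Problem}
Dually, labeling $n$ points amounts to locating a point in an arrangement of $n$ hyperplanes with a linear decision tree (LDT). Hopkins, Kane, Lovett, and Mahajan \cite{point} achieve expected depth $O(d\log^2d\log n)+d^{1+o(1)}$ with zero error. Their tree queries arbitrary linear combinations of the inputs, which a pool-based learner cannot do. With only labels and comparisons, HKL obtain depth $\tilde O(d\log^2n)$ for random arrangements.

\subsection{Our Results}
\subsubsection{Notation}
Logarithms are base $2$. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in its argument. We write
\[
\Gamma(d)=2^{O(\sqrt{\log d\,\log\log d})}=d^{o(1)},
\]
read as $O(1)$ for $d\le 4$, and $\|h\|_X=\max_{x\in X}|h(x)|$. The distributional assumption is that of HKL.
\begin{definition}
Let $c_1,c_2\ge1$. A distribution $D$ on $\R^d$ is $(c_1,c_2)$-ACC if some invertible affine image $D'$ of $D$ satisfies, for all $\alpha>0$ and $h\in H_d$,
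\[
\Pr_{x\sim D'}[\|x\|>d\alpha]\le c_1/\alpha
\qquad\text{and}\qquad
\Pr_{x\sim D'}[|h(x)|\le\alpha]\le c_2\alpha .
\]
\end{definition}
Our learners know the constants, but neither $D$ nor the affine map.

\subsubsection{RPU-Learning}
\begin{theorem}\label{thm:main}
Let $D$ be $(c_1,c_2)$-ACC, let $\eps,\delta\in(0,1/2]$, and put $L=\log(2c_1c_2d/\eps)$. The query complexity of Comparison-Pool-RPU learning $(D,\R^d,H_d)$ is at most
\[
q=\tilde O\big(dL\cdot\min\{L,\Gamma(d)\}\big),
\]
using a pool of size $O\big((q\log(q/\eps)+\log(1/\delta))/\eps\big)$. The sample complexity of Comparison-Passive-RPU learning $(D,\R^d,H_d)$ is
\[
n(\eps,\delta)=O\left(\frac{dL+\log(1/\delta)}{\eps}\right).
\]
\end{theorem}
Under one further assumption the remaining overhead disappears, with a much shorter proof.
\begin{theorem}\label{thm:tight}
Suppose also that $d\ge2$ and that every two-dimensional orthogonal projection of $D'$ has density at most $c_3$, where $c_3\ge1$. Then
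\[
q(\eps,\delta)=O\big(d\log(c_1c_2c_3d/\eps)\big),
\]
using a pool of size $\mathrm{poly}(c_1c_2c_3d/\eps)\log(1/\delta)$.
\end{theorem}
Log-concave distributions satisfy these conditions with $c_1,c_2,c_3=O(1)$ \cite{LV}. Their query complexity is therefore $\Theta(d\log(1/\eps))$ for small $\eps\le1/d$.

The active bound in Theorem~\ref{thm:main} comes from the following statement, which makes no assumption on the points. It removes the factor $\log n$ from the margin bound of KLMZ at the cost of $\Gamma(d)$ and polylogarithmic factors.
\begin{theorem}\label{thm:margin}
Let $X\subset\R^d$ be finite and $L\ge2$. A deterministic algorithm makes $\tilde O(dL\min\{L,\Gamma(d)\})$ label and comparison queries on $X$ to an unknown affine function $h$, and returns $\sigma:X\to\{\pm1\}$ with
\[
\sigma(x)h(x)\ge-2^{-L}\|h\|_X\qquad\text{for all }x\in X.
\]
\end{theorem}
\begin{corollary}\label{cor:ldt}
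Draw $n\ge2$ normal vectors independently from a $(c_1,c_2)$-ACC distribution. Their arrangement has a deterministic point location LDT, using only labels and comparisons, whose depth is $\tilde O(d\,\Gamma(d)\log(c_1c_2dn))$ in expectation over the draw.
\end{corollary}

Table~\ref{tab} summarizes the learning bounds. We note two limitations. When $L\le\Gamma(d)$, the active bound of Theorem~\ref{thm:main} gains only the factor $\log(1/\delta)$ over HKL, up to polylogarithmic terms. Also, we bound queries and samples only. The learner of HKL runs in polynomial time, and we make no such claim for our active learners.

\begin{table}[h]
\centering
\caption{RPU-learning $H_d$ with comparisons, for $c_1,c_2=O(1)$.}\label{tab}
\begin{tabular}{lll}
\toprule
 & HKL \cite{HKL} & This work\\
\midrule
Pool, ACC & $\tilde O(d\log^2\frac1\eps\log\frac1\delta)$ & $d^{1+o(1)}\,\tilde O(\log\frac1\eps)$\\[2pt]
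Pool, log-concave & $\tilde O(d\log^2\frac1\eps\log\frac1\delta)$ & $O(d\log\frac d\eps)$\\[2pt]
Passive, ACC & $O(\frac d\eps\log d\log\frac d\eps\log\frac1\delta)$ & $O(\frac1\eps(d\log\frac d\eps+\log\frac1\delta))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Techniques}
\subsubsection{Approximate Sorting}
We reduce labeling to sorting the values of a nonnegative linear function up to a polynomial factor. The difficulty of an instance is measured by a log-determinant, which we call its volume and which is about $dL$ in Theorem~\ref{thm:margin}. Suppose the points are already sorted up to a factor $2^s$. A center-of-gravity argument then groups them into roughly $2^s$ classes of similar value, after which a variant of the KLMZ algorithm needs only about $s$ halvings. This removes the dependence on the number of points, but applied with $s=L$ it still costs $dL^2$.

\subsubsection{Peeling and Stalled Rounds}
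To do better, we repeatedly remove the largest points, aiming to lower the volume by a fixed amount in each round. A round can stall, because comparisons do not reveal the ratio of two values. When it stalls, some consistent function falls very sharply during that round. One function can fall only a limited number of times, but each round might be blamed on a different function. Our main argument (Proposition~\ref{prop:peel}) divides the stalled rounds into groups such that the function blamed for the last round of a group also fell in all its earlier rounds. This bounds the size of every group.

\section{Background: Instances and Volume}
A comparison reports a valid inequality $f(x)\ge f(y)$ or $f(x)\le f(y)$. A label query reports a valid inequality $f(x)\ge0$ or $f(x)\le0$. Ties may be resolved arbitrarily. A function is \textit{consistent} if it satisfies all reported inequalities. Our algorithms are deterministic, so their guarantees hold for every consistent function, and not only for the true one.

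An \textit{instance} of dimension $r$ is a finite set $X$ with a known map $\phi:X\to\R^r$. A function $f:X\to\R$ \textit{fits at scale} $\eta>0$ if there is $w\in[-\eta,\eta]^r$ with
\[
|f(x)-\ip{w,\phi(x)}|\le\eta\qquad\text{for all }x\in X.
\]
Every $f$ fits at some scale, and then at all larger ones. We adjoin $r$ \textit{dummy points}, which $\phi$ maps to the standard basis vectors and on which $f=0$. They satisfy the same inequality.

A \textit{basis} $B$ is a tuple of $r$ points, possibly dummies, with linearly independent images. We identify it with the matrix whose columns are these images. The \textit{volume} $V(U)$ of $U\subseteq X$ is the maximum of $\log|\det B|$ over bases drawn from $U$ and the dummies, and a maximizer is a \textit{maximal basis} of $U$. (This is a barycentric spanner in the sense of \cite{AK}.) Equivalently, $2^{V(U)}$ is the largest absolute value of a minor of $\phi(U)$, where the empty minor is $1$. The \textit{size} of the instance is $\max\{r,V(X)\}$.

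\begin{definition}
An order $\preceq$ on $X$ is $(\rho,\eta)$-sorted if $|f(x)|+\eta\le\rho(|f(y)|+\eta)$ whenever $x\preceq y$. A $\rho$-sorter is a deterministic comparison algorithm which, for every $f\ge0$, returns an order that is $(\rho,\eta)$-sorted for every $\eta$ at which $f$ fits.
\end{definition}
Rescaling $f$ changes no answer, so in proofs we may take $\eta=1$. We then write
\[
g=|f|+1,\qquad M(U)=\max_{x\in U}g(x),\qquad M(\emptyset)=1.
\]
Note that $|\ip{w,\phi(x)}|\le g(x)$ for every point, including the dummies.

\begin{lemma}[Change of basis]\label{lem:basis}
Let $B$ be a basis with $V(U\cup B)\le\log|\det B|+A$, and let $t\ge0$. The instance $(U,2^tB^{-1}\phi)$ has volume at most $A+rt$. If $f$ fits $\phi$ at scale $1$, then it fits the new instance at scale $1+2^{-t}M(B)$, and $M(U)\le(r2^A+2)M(B)$.
\end{lemma}
\begin{proof}
Each minor of $B^{-1}\phi(U)$ equals $\pm\det B'/\det B$, where $B'$ arises from $B$ by replacing some columns with images of points of $U$. So all minors, and in particular all entries, are at most $2^A$ in absolute value. The remaining claims follow from $\|B^\top w\|_\infty\le M(B)$, taking $2^{-t}B^\top w$ as the new weight vector.
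\end{proof}

The next lemma discards directions in which the data is short. Dimension reduction plays a related role in \cite{point}.
\begin{lemma}[Dimension reduction]\label{lem:dim}
For every $s>0$ there is a set $I$ of at most $V(X)/s$ coordinates such that any $f$ fitting $\phi$ at scale $\eta$ fits the projection $\phi_I$ at scale $2r2^s\eta$.
\end{lemma}
\begin{proof}
Choose a matrix $B$ of largest absolute determinant with columns from $Z=\phi(X)\cup\{2^se_1,\dots,2^se_r\}$. Let $I$ be the set of $i$ for which $2^se_i$ is not a column. Then $2^{sr}\le|\det B|\le2^{s(r-|I|)+V(X)}$, which bounds $|I|$.

Let $\Pi$ project along $\mathrm{span}\{e_j:j\notin I\}$ onto the span of the other columns. The vector $w'=\Pi^\top w$ is supported on $I$. By Cramer's rule every $z\in Z$ has coefficients in $[-1,1]$ with respect to $B$, so $|\ip{w-w',z}|=|\ip{w,z-\Pi z}|\le r2^s\eta$. Taking $z=2^se_i$ gives $\|w'\|_\infty\le(r+1)\eta$. Taking $z=\phi(x)$ gives $|f(x)-\ip{w',\phi(x)}|\le(r2^s+1)\eta$.
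\end{proof}
Projection does not increase volume. If $I$ is empty, then every order is $(2,2r2^s\eta)$-sorted, so instances of dimension zero need no queries.

Given an order on $X$, group the points $x$ by the value of $\lfloor V(\{z:z\preceq x\})\rfloor$. This cuts the order into at most $V(X)+1$ intervals, which we call \textit{blocks}.
\begin{lemma}[Blocks]\label{lem:blocks}
Suppose $f$ fits at scale $\eta$ and the order is $(\rho,\eta)$-sorted. If the block of $x$ is no later than that of $y$, then $|f(x)|+\eta\le4r\rho(|f(y)|+\eta)$.
\end{lemma}
\begin{proof}
Let $U$ be the union of the blocks up to that of $y$, and let $B$ be a maximal basis of $\{z:z\preceq y\}$. Lemma~\ref{lem:basis} with $A=1$ gives $M(U)\le4rM(B)\le4r\rho g(y)$.
\end{proof}

\section{Approximate Sorting with Comparison Queries}
\subsection{Refining a Rough Order}
We first group together points of similar value. The tool is Gr\"unbaum's theorem \cite{Gru}: a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Arguments of this kind have long been used to choose comparisons; see \cite{KL} and, recently, \cite{AMM}.

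\begin{lemma}\label{lem:cut}
Let $X_1\subseteq\dots\subseteq X_b=X$ and $0<\xi\le1/2$. With $O(V(X)+r\log(r/\xi))$ comparisons one can find $z_1,\dots,z_b\in[-2,2]^r$ such that $|\ip{z_i,\phi(x)}|\le2$ on $X_i$ and the following holds. If $f$ fits at scale $1$ and $x,y\in X_i$, then
\[
|\ip{z_i,\phi(x)-\phi(y)}|\le\xi\quad\Longrightarrow\quad|f(x)-f(y)|\le53r\,(\xi M(X_i)+1).
\]
\end{lemma}
\begin{proof}
Maintain a polytope $K$, initially $[-2,2]^r$, and let $c$ denote its current centroid. Phase $i$ begins by adding the constraints $|\ip{z,\phi(x)}|\le2$ for $x\in X_i$. It then looks for $x,y\in X_i$ such that $v=\phi(x)-\phi(y)$ has $|\ip{c,v}|\le\xi$, while the range of $\ip{\cdot,v}$ on $K$ has length $W>50r\xi$. If there is such a pair, we compare it, name the points so that the answer is $f(x)\ge f(y)$, add the constraint $\ip{z,v}\ge-4\xi$, and repeat. If there is none, the phase ends with $z_i=c$.

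Each comparison multiplies $\mathrm{vol}(K)$ by at most $3/4$. Indeed, for $z$ uniform in $K$, the density of $\ip{z,v}$ is at most $r/W$, since $K$ contains the cones joining any section to the two extreme points in direction $v$. The new polytope lies in $\{\ip{z-c,v}\ge-5\xi\}$, so it keeps at most a $1-1/e+1/10$ fraction of the volume.

For a lower bound on the volume, put $N_i=M(X_i)+1/\xi$ and
\[
E=\{z\in[-1,1]^r:|\ip{z,\phi(x)}|\le1\text{ for all }x\in X\}.
\]
Every answer gives $\ip{w,v}\ge-2$, and hence $\ip{w/N_i,v}\ge-2\xi$. It follows that $w/N_i+\xi E$ satisfies all constraints added up to the end of phase $i$. If $B$ is a maximal basis of $X$, then $E\supseteq B^{-\top}[-1/r,1/r]^r$. Thus $\mathrm{vol}(K)\ge(2\xi/r)^r2^{-V(X)}$ at all times, which bounds the number of comparisons.

At the end of phase $i$, both $z_i$ and $w/N_i$ lie in $K$. So $|\ip{z_i,v}|\le\xi$ implies $|\ip{w,v}|\le51r\xi N_i$. Finally, $|f(x)-f(y)|\le|\ip{w,v}|+2$.
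\end{proof}

Next we need a determinant version of the inference argument of KLMZ, which works with consecutive differences along a sorted list. For a sequence $y_0,\dots,y_j$, put $v_l=\phi(y_l)-\phi(y_{l-1})$ and $A_i=\mathrm{Id}+\sum_{l\le i}v_lv_l^\top$. The sequence \textit{covers} $x$ at $y_i$ if $z=\phi(x)-\phi(y_i)$ satisfies $z^\top A_i^{-1}z\le1/4$. In that case $\beta=A_i^{-1}z$ and $a_l=\ip{v_l,\beta}$ satisfy
\begin{equation}\label{eq:cover}
\phi(x)-\phi(y_i)=\beta+\sum_{l\le i}a_lv_l,\qquad\|\beta\|^2+\sum_{l\le i}a_l^2\le\frac14 .
\end{equation}
The \textit{greedy subsequence} of a list is formed by scanning the list and keeping each point not covered by the points kept so far. It covers the whole list.

\begin{lemma}\label{lem:greedy}
Every greedy subsequence has length $O(r+V(X))$.
\end{lemma}
\begin{proof}
Since $y_l$ is not covered at $y_{l-1}$, we have $\det A_l=(1+v_l^\top A_{l-1}^{-1}v_l)\det A_{l-1}>\frac54\det A_{l-1}$. By multilinearity, each minor of $(v_1,\dots,v_j)$ is at most $2^{r+V(X)}$ in absolute value. The Cauchy--Binet formula now gives
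\[
(5/4)^j\le\binom{j+r}{r}4^{r+V(X)}\le\big(e(1+j/r)\big)^r4^{r+V(X)},
\]
so $j=O(r+V(X))$.
\end{proof}

The following is the sampling step of KLMZ, derandomized in the spirit of \cite{KLM}.
\begin{lemma}\label{lem:few}
Consider an instance with $N$ points and size at most $\Delta$, where $\Delta\ge2$. With $O(\Delta\log^2\Delta\,\log 2N)$ queries one can find a labeled set $Y\subseteq X$ of $O(\Delta\log2N)$ points and a map $y:X\to Y$ such that, if $f$ fits at scale $1$,
\[
|f(x)-f(y(x))|\le\tfrac12|f(y(x))|+O(\Delta).
\]
No label queries are needed if $f$ is known to be nonnegative.
\end{lemma}
\begin{proof}
Let $k=O(\Delta)$, $k\ge2$, be the bound of Lemma~\ref{lem:greedy}. Label a sample, sort each label class by increasing $|f|$, and form the two greedy subsequences. If one of them covers $x$ at $y_i$, then \eqref{eq:cover} gives
\[
|f(x)-f(y_i)|\le2+\tfrac12\sqrt r+\tfrac12\sum_{l\le i}\big(|f(y_l)-f(y_{l-1})|+2\big)\le\tfrac12|f(y_i)|+O(\Delta),
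\]
and we may set $y(x)=y_i$.

It remains to choose the sample so that half of the currently uncovered set $U$ is covered, whatever the answers are. Draw $n$ points uniformly and independently from $U$. Fix two sequences of at most $k$ sample positions, and condition on the points in those positions. If they cover less than half of $U$, then they cover all other sample points with probability at most $2^{-(n-2k)}$. There are at most $(n+1)^{2k}$ choices of positions. Hence for some $n=O(k\log k)$ there is a sample in which any two such sequences that cover the sample also cover half of $U$. This property does not involve $f$, so the sample can be chosen without queries. We repeat at most $\log2N$ times.
\end{proof}

\begin{proposition}[Refinement]\label{prop:refine}
There is an absolute constant $C_1\ge1$ with the following property. Given $s\ge1$ and an order on an instance of size at most $\Delta$, where $\Delta\ge2$, one can compute either of the following with $O(\Delta s\log^3(\Delta s))$ queries:
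\begin{enumerate}
\item if $f\ge0$, a $(C_1\Delta,\eta)$-sorted order, using only comparisons;
\item signs $\sigma$ with $\sigma(x)f(x)\ge-C_1\Delta\eta$ for all $x$.
\end{enumerate}
The guarantee holds for every $\eta$ such that $f$ fits at scale $\eta$ and the given order is $(2^s,\eta)$-sorted.
\end{proposition}
\begin{proof}
Take $\eta=1$. Apply Lemma~\ref{lem:cut} with $\xi=2^{-s}/(1000r^2)$, letting $X_i$ be the union of the first $i$ blocks. Divide block $i$ into classes according to $\lfloor\ip{z_i,\phi(x)}/\xi\rfloor$, and pick one representative per class. If $x'$ represents $x$, then $M(X_i)\le4r2^sg(x')$ by Lemma~\ref{lem:blocks}. Hence $|f(x)-f(x')|\le\frac14|f(x')|+O(r)$.

There are $2^s\Delta^{O(1)}$ representatives. Applying Lemma~\ref{lem:few} to them assigns to every $x\in X$ a point $y\in Y$ with
\[
|f(x)-f(y)|\le\tfrac78|f(y)|+O(\Delta).
\]
For the second item, give $x$ the label of $y$. For the first, sort $Y$ and order $X$ by the assigned points. If $x_1$ precedes $x_2$, then $f(x_1)\le15f(x_2)+O(\Delta)$.
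\end{proof}

\subsection{The Peeling Algorithm}
We now show that an instance of volume $mu$ can be sorted with only slightly more than $m$ calls on instances of size $O(u)$.

\begin{proposition}\label{prop:peel}
Let $r,J\ge1$ be integers, $m=2^J$, $\rho_0\ge2$, $\rho=4r\rho_0$, and $u\ge20rJ\log\rho$. Suppose every instance of size at most $3u$ has a $\rho_0$-sorter making at most $Q$ comparisons, where $Q\ge u$. Then every instance of dimension $r$ and volume less than $mu$ has a $4\rho^2$-sorter making $O(mJ^2\log^2(2r)\,Q)$ comparisons.
\end{proposition}
The proof has three parts. We describe the algorithm, check that its output is sorted, and then bound the number of rounds.

\begin{proof}
Throughout, $f$ ranges over nonnegative functions that fit at scale $1$. Quantities such as $M(U)$ depend on $f$ and are unknown to the algorithm. However, $2r$ comparisons find the top points of two bases and decide which is lower. Comparisons with dummies are free, as $f\ge0$.

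\medskip\noindent\textbf{Step 1: The algorithm.}
We keep a set $U$, initially $X$, and work in rounds until it is empty. Points removed from $U$ are placed at the front of the output. At the start of a round, define for $0\le j\le J$
\[
v_j=\left(\left\lfloor\frac{V(U)}{2^ju}\right\rfloor-1\right)2^ju,
\qquad\text{so that}\qquad v_j+2^ju\le V(U)<v_j+2^{j+1}u .
\]
A \textit{$j$-epoch} is a maximal run of rounds with the same $v_j$. There are at most $m/2^j$ of them, and each $(j-1)$-epoch lies inside a $j$-epoch.

For each $j$ we keep a basis $B_j$ with $\log|\det B_j|\ge v_j$. Its points are dummies or belonged to $U$ at the start of the current $j$-epoch. Therefore
\begin{equation}\label{eq:excess}
V(U\cup B_j)\le\log|\det B_j|+2^{j+1}u .
\end{equation}

Say that an order on $U$ has \textit{tolerance} $\theta$ if $g(x)\le\rho(g(y)+\theta)$ whenever $x\preceq y$. The given sorter achieves this on any instance of size at most $3u$ that $f$ fits at scale $1+\theta$. Put $s_0=u/r$ and $\mathcal S=\{s_0,2s_0,4s_0,\dots\}\cap[s_0,u]$, so that $|\mathcal S|\le\log2r$. We use the following orders on $U$, which we call \textit{probes}.
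\begin{itemize}
\item The \textit{plain probe} sorts $(U,2^{s_0}B^{-1}\phi)$, where $B$ is a maximal basis of $U$. By Lemma~\ref{lem:basis} this instance has size at most $u$, and the order has tolerance $2^{-s_0}M(U)$.
\item \textit{Probe $(j,s)$}, for $0\le j\le J$ and $s\in\mathcal S$, starts from $(U,B_j^{-1}\phi)$. By \eqref{eq:excess} this instance has volume at most $2^{j+1}u$, and $f$ fits it at scale $2M(B_j)$. Lemma~\ref{lem:dim} with parameter $2^{j+1}s$ lowers the dimension to at most $u/s$, at scale $\eta'=4r\,2^{2^{j+1}s}M(B_j)$. We then apply Lemma~\ref{lem:basis} to $f/\eta'$, with a maximal basis and $t=s$. The result has size at most $u$, and $f$ fits it at scale $2\eta'+2^{-s}M(U)$. Sorting it gives an order of tolerance
\begin{equation}\label{eq:tol}
2^{-s}M(U)+8r\,2^{2^{j+1}s}M(B_j).
\end{equation}
\end{itemize}
A round consists of five operations. In all of them, $U$ denotes the set at the start of the round.
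\begin{enumerate}
\item[(a)] For each $j$ such that a new $j$-epoch begins, let $B_j$ be a maximal basis of $U$.
\item[(b)] Compute all probes.
\item[(c)] For each probe and each $j$, take a maximal basis $B$ of the shortest prefix of volume at least $v_j$. This prefix is empty if $v_j\le0$. Replace $B_j$ by whichever of $B$ and $B_j$ has the lower top point. After all replacements, write $\mu_j=M(B_j)$ and $p=\mu_0$. Insert an entry for the top point of each $B_j$ into a sorted list that is kept across all rounds.
\item[(d)] Sort the instance $(U,2\rho B_0^{-1}\phi)$, whose volume is at most $2u+r\log(2\rho)\le3u$. Compare one point from each of its blocks with the top point of $B_0$. Find the first block, if any, whose tested point is reported to be at least as high. Remove it and all later blocks, preserving their order.
\item[(e)] Check whether every consistent $f$ satisfies
\begin{equation}\label{eq:test}
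p\ge2\rho\,2^{-s_0}M(U).
\end{equation}
This needs no queries. If so, let $P$ be the prefix of the plain probe used in (c) for $j=0$. Let $P^-$ be $P$ without its last point, or the empty set if $P$ is empty. Remove all remaining points outside $P^-$, in any order.
\end{enumerate}

\medskip\noindent\textbf{Step 2: Correctness.}
The function $f$ fits the instance in (d) at scale $1+p/(2\rho)$. By Lemma~\ref{lem:blocks},
\[
g(x)\le\rho g(y)+p/2
\]
whenever the block of $x$ is no later than that of $y$. Let $y$ be removed in (d). Taking $x$ to be the tested point of the first removed block gives $p\le2\rho g(y)$. Hence $g(x)\le2\rho g(y)$ for every $x$ before $y$. If instead $x$ survives (d), we take $y$ to be the tested point of its own block and obtain
\begin{equation}\label{eq:survive}
g(x)\le2\rho p .
\end{equation}

Now let $y$ be removed in (e). If $P$ is empty, then $p=1$. Otherwise no point of $P$ comes after $y$ in the plain probe, so \eqref{eq:test} gives $p\le M(P)\le\rho g(y)+p/2$. In both cases $p\le2\rho g(y)$. By \eqref{eq:survive}, every survivor $x$ of (d) has $g(x)\le4\rho^2g(y)$. The output is therefore $(4\rho^2,1)$-sorted.

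\medskip\noindent\textbf{Step 3: The number of rounds.}
Write $U_t$, $v_j^t$, $\mu_j^t$, $p_t$ for the objects of round $t$. Put $M_t=M(U_t)$, and let $\theta_t$ be the least of the tolerances stated above for the probes of round $t$. We use two inequalities:
\begin{align}
M_{t+1}&\le2\rho p_t,\label{eq:A}\\
\mu_j^\tau&\le\rho(M_t+\theta_\tau)\qquad\text{if }t>\tau\text{ and }V(U_t)\ge v_j^\tau.\label{eq:B}
\end{align}
The first is \eqref{eq:survive}. For the second, take a probe of round $\tau$ with tolerance $\theta_\tau$, and let $P$ be its shortest prefix of volume at least $v_j^\tau$. Then $\mu_j^\tau\le M(P)$, and we may assume $P$ is nonempty. As $V(U_t)\ge v_j^\tau$, the set $U_t$ is not contained in a shorter prefix. So some $y\in U_t$ is at or after the last point of $P$, and $M(P)\le\rho(g(y)+\theta_\tau)$.

Call round $t$ \textit{stalled} if round $t+1$ exists and lies in the same $0$-epoch. At most $m$ rounds are not stalled. If the check in (e) succeeds, then $U_{t+1}$ is empty or has volume below $v_0^t$, so the round is not stalled. Every stalled round $t$ thus has a \textit{witness}: a function $f$, consistent through round $t$, for which
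\begin{equation}\label{eq:witness}
p_t<2\rho\,2^{-s_0}M_t .
\end{equation}

Call a stalled round $\tau$ \textit{$j$-settled} if, for some stalled round $t\ge\tau$ of the same $j$-epoch, the sorted list places the entry for $p_t$ no later than the entry for $\mu_j^\tau$. The order of these two entries is respected by every function consistent through round $t$. The \textit{rank} of $\tau$ is the least $j<J$ for which $\tau$ is not $j$-settled, or $J$ if there is none. Put $\kappa=4\rho^2$.

\begin{claim}\label{cl:one}
Let $\tau\le t$ be stalled rounds in the same $j$-epoch, where $\tau$ has rank at least $j$. Every $f$ consistent through round $t$ satisfies
\[
M_{\tau+1}\le\kappa^{j+1}(M_{t+1}+\theta_\tau).
\]
\end{claim}
\noindent\textit{Proof of the claim.}
We use induction on $j$. Since $t$ is stalled, round $t+1$ lies in the same $j$-epoch. For $j=0$, inequalities \eqref{eq:A} and \eqref{eq:B} give $M_{\tau+1}\le2\rho\mu_0^\tau\le2\rho^2(M_{t+1}+\theta_\tau)$.

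Let $j\ge1$. If $t$ lies in the $(j-1)$-epoch of $\tau$, the induction hypothesis applies directly. Otherwise let $t'$ be a round that shows $\tau$ to be $(j-1)$-settled, so that $t'<t$. The definition of the thresholds gives $V(U_{t+1})\ge v_j^\tau+2^ju\ge v_{j-1}^\tau$. Hence
\[
M_{t'+1}\le2\rho p_{t'}\le2\rho\mu_{j-1}^\tau\le2\rho^2(M_{t+1}+\theta_\tau).
\]
Substituting this into the induction hypothesis $M_{\tau+1}\le\kappa^j(M_{t'+1}+\theta_\tau)$ proves the claim.\hfill$\diamond$

\begin{claim}\label{cl:two}
Each $j$-epoch contains $O(2^j\log2r)$ stalled rounds of rank $j$.
\end{claim}
\noindent\textit{Proof of the claim.}
Let $\tau_0<\dots<\tau_n=t$ be such rounds. Evaluate all quantities at a witness $f$ for round $t$. Our assumption on $u$ ensures that $2^{s_0/2}\ge4\kappa^{J+2}$, and in particular that $2^{s_0}\ge2\rho\ge8r$.

For $i<n$, inequalities \eqref{eq:A} and \eqref{eq:witness} give $M_{t+1}\le\kappa2^{-s_0}M_t\le\kappa2^{-s_0}M_{\tau_i+1}$. So in Claim~\ref{cl:one}, applied to $\tau_i$ and $t$, the term involving $M_{t+1}$ is at most half of the left side. It follows that
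\begin{equation}\label{eq:drop}
M_{\tau_{i+1}}\le M_{\tau_i+1}\le2\kappa^{J+1}\theta_{\tau_i}\le2^{s_0/2-1}\theta_{\tau_i}.
\end{equation}

Put $\bar\mu=\mu_j^{\tau_0}$, $\lambda_i=\log(M_{\tau_i}/\bar\mu)$, and $G=2^{j+1}+2$. We have $p_t\ge\bar\mu$. For $j<J$ this is because $\tau_0$ is not $j$-settled. For $j=J$ it is because $v_J<0$, which forces $\bar\mu=1$. Since $M_t>p_t$ by \eqref{eq:witness}, all $\lambda_i$ are positive. They are nonincreasing, and $\lambda_0\le Gu$ by \eqref{eq:excess} and Lemma~\ref{lem:basis}.

Let $1\le i<n$. The plain probe and \eqref{eq:drop} give $\lambda_{i+1}\le\lambda_i-s_0/2$. If $\lambda_i\ge Gs_0$, we can say more. Take the largest $s\in\mathcal S$ with $Gs\le\lambda_i$; since $\lambda_i\le Gu$, it satisfies $s>\lambda_i/(2G)$. Within a $j$-epoch $M(B_j)$ never increases, so probe $(j,s)$ of round $\tau_i$ used a basis with $M(B_j)\le\bar\mu$. By \eqref{eq:tol},
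\[
\theta_{\tau_i}\le2^{-s}M_{\tau_i}+2^{(G-1)s}\bar\mu\le2^{1-s}M_{\tau_i}.
\]
Then \eqref{eq:drop} gives $\lambda_{i+1}\le\lambda_i-s/2\le(1-\frac1{4G})\lambda_i$.

Thus $\lambda_i$ falls from at most $Gu=Grs_0$ to below $Gs_0$ within $O(G\log2r)$ indices. It can then stay positive for at most $2G$ more. Hence $n=O(G\log2r)$.\hfill$\diamond$

\medskip
Summing Claim~\ref{cl:two} over all epochs and ranks shows that the algorithm stops within
\[
m+\sum_{j=0}^J\frac m{2^j}\,O(2^j\log2r)=O(mJ\log2r)
\]
rounds. Each round calls the given sorter $O(J\log2r)$ times. Updating the bases takes $O(Jr)=O(u)$ comparisons per probe, the list insertions take $O(J(J+\log2r))=O(Ju)$, and the block tests take $O(u)$. Each round therefore costs $O(JQ\log2r)$.
\end{proof}

\subsection{The Recursion}
Proposition~\ref{prop:peel} needs the dimension to be much smaller than the volume. We arrange this with Lemma~\ref{lem:dim}, and recover the lost accuracy by refinement.

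\begin{theorem}\label{thm:sort}
For $\Delta_0\ge2$, every instance of size at most $\Delta_0$ has a $C_1\Delta_0$-sorter making at most $\Delta_0\Gamma(\Delta_0)$ comparisons.
\end{theorem}
\begin{proof}
In an instance of size at most $\Delta$, where $\Delta\ge2$, all coordinates are at most $2^\Delta$ in absolute value. So every order is $(2^{2\Delta},\eta)$-sorted whenever $f$ fits at scale $\eta$, and Proposition~\ref{prop:refine} gives a $C_1\Delta$-sorter with $O(\Delta^2\log^3\Delta)$ comparisons. In particular, we may assume that $\Delta_0$ is large.

Put $\ell=\log\Delta_0$, $J=\lceil\sqrt{\ell\log\ell}\,\rceil$, $m=2^J$, and $\rho_0=C_1\Delta_0$. For $2\le\Delta\le\Delta_0$, let $F(\Delta)\ge1$ be least such that every instance of size at most $\Delta$ has a $\rho_0$-sorter with $\Delta F(\Delta)$ comparisons. We have just seen that $F(\Delta)=O(m\ell^3)$ for $\Delta\le m$.

For $\Delta>m$, put $u=2\Delta/m$ and $s=Cm\ell^2$, where $C$ is a large constant. Lemma~\ref{lem:dim} gives an instance of dimension $k\le\Delta/s$ and volume less than $mu$. If $f$ fits the original instance at scale $\eta$, it fits this one at scale $2\Delta2^s\eta$. If $k=0$, take any order. Otherwise $u/k\ge2C\ell^2\ge20J\log(4k\rho_0)$, and we apply Proposition~\ref{prop:peel}. In both cases the order is $(\Delta_0^{O(1)},2\Delta2^s\eta)$-sorted, and hence $(2^{2s},\eta)$-sorted. Proposition~\ref{prop:refine}, applied to the original instance, turns it into a $(\rho_0,\eta)$-sorted order. Therefore
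\[
F(\Delta)\le O(\ell^4)\,F(6\Delta/m)+O(m\ell^5).
\]
The recursion has depth $O(\ell/J)$, so $F(\Delta_0)\le m\,\ell^{O(\ell/J)}=2^{O(\sqrt{\ell\log\ell})}$.
\end{proof}

We return to a finite set $X\subset\R^d$. The vectors $(x,1)$ span a space of dimension $r\le d+1$. Choose among them a basis of this space with largest absolute determinant, and let $\psi(x)$ be the coordinates of $(x,1)$ in that basis. All minors of $\psi(X)$ are at most $1$ in absolute value. Every affine $f$ equals $\ip{w,\psi(\cdot)}$ on $X$, where $w$ lists the values of $f$ on the basis. Hence:
\begin{equation}\label{eq:affine}
(X,2^L\psi)\text{ has volume at most }rL,\text{ and an affine }f\text{ fits it at scale }2^{-L}\|f\|_X .
\end{equation}
When $\|f\|_X=0$, the guarantees below hold trivially.

\begin{corollary}\label{cor:rank}
Let $L\ge2$. With $\tilde O(dL\min\{L,\Gamma(d)\})$ comparisons to an affine function $h$, one can order $X$ and cut the order into $O(dL)$ blocks with the following property. For $f=h-\min_Xh$ and some $\rho=(dL)^{O(1)}$,
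\[
f(x)\le\rho\big(f(y)+2^{-L}\|f\|_X\big)
\]
whenever the block of $x$ is no later than that of $y$.
\end{corollary}
\begin{proof}
Comparisons of $h$ are comparisons of $f\ge0$. By \eqref{eq:affine} and Lemma~\ref{lem:blocks}, it suffices to sort $(X,2^L\psi)$ with factor $(dL)^{O(1)}$ at scale $\eta=2^{-L}\|f\|_X$. Every order is $(2^{L+1},\eta)$-sorted, so Proposition~\ref{prop:refine} does this with $\tilde O(dL^2)$ comparisons.

Alternatively, apply Proposition~\ref{prop:peel} with $J=\lceil\log L\rceil$, $u=Cr\log^2(rL)$ for a large constant $C$, and the sorters of Theorem~\ref{thm:sort} for $\Delta_0=3u$. This costs $\tilde O(dL)\,\Gamma(3u)$. If $r\ge\log L$, then $u=(2r)^{O(1)}$ and $\Gamma(3u)$ has the form $\Gamma(d)$. Otherwise $u$, and hence $\Gamma(3u)$, is polylogarithmic in $L$.
\end{proof}

\subsection{From Sorting to Labeling}
A comparison cannot relate the magnitudes of a positive and a negative value. We therefore sort the two predicted classes separately, and use the orders to isolate a set that contains all serious mistakes and on which $h$ is small.

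\begin{theorem}[Restatement of Theorem~\ref{thm:margin}]
For finite $X\subset\R^d$ and $L\ge2$, a deterministic algorithm finds signs with $\sigma(x)h(x)\ge-2^{-L}\|h\|_X$ using $\tilde O(dL\min\{L,\Gamma(d)\})$ queries.
\end{theorem}
\begin{proof}
Put $a=C\log(dL)$ for a large constant $C$, and $L_i=(2^i+1)a$. We build algorithms $\mathcal A_i$ with error at most $2^{-L_i}\|h\|_X$ on any finite set $X$, stopping at the first $i$ with $L_i\ge L$.

The algorithm $\mathcal A_0$ applies the second item of Proposition~\ref{prop:refine} to $(X,2^{3a}\psi)$, with an arbitrary order and $s=3a+1$. It makes $d\log^{O(1)}(dL)$ queries. By \eqref{eq:affine}, its error is $O(da)2^{-3a}\|h\|_X\le2^{-2a}\|h\|_X$.

The algorithm $\mathcal A_i$ first runs $\mathcal A_{i-1}$. Let $X_+$ and $X_-$ be the resulting classes, and put $E=2^{-L_{i-1}}\|h\|_X$. Below we use Corollary~\ref{cor:rank} with parameter $L_i+a$. For large $C$ its factor satisfies $\rho\le2^{a-2}$. Its additive term is at most $\eta=2^{1-L_i-a}\|h\|_X\le E$.

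Order $X_+$ by Corollary~\ref{cor:rank}. Let there be $b$ blocks, and let $W_t$ be the union of blocks $t,\dots,b$. To \textit{test} $W_t$, order it afresh by Corollary~\ref{cor:rank} and query the label of its first point. That point is within $\rho\eta$ of the minimum of $h$ on $W_t$. If its label is positive, the test passes, and $h\ge-\rho\eta\ge-2^{-L_i}\|h\|_X$ on all of $W_t$. Otherwise the test fails, and $W_t$ contains a point with $h\le0$.

Binary search uses $O(\log(dL))$ tests to find $t\in\{0,\dots,b\}$ such that $W_t$ fails or $t=0$, and $W_{t+1}$ passes or $t=b$. Label $W_{t+1}$ positive, and let $Z_+$ be the union of the first $t$ blocks. If $t\ge1$, then some $y\in W_t$ has $h(y)\le0$. So $-E\le\min_{X_+}h\le0$, and $f=h-\min_{X_+}h$ has $f(y)\le E$. For every $x\in Z_+$,
\[
-E\le h(x)\le f(x)\le\rho(E+\eta)\le2^aE .
\]
Treat $X_-$ in the same way with $-h$, obtaining $Z_-$. Finally, label $Z_+\cup Z_-$ by running $\mathcal A_{i-1}$ on it. The error there is at most $2^{a-2L_{i-1}}\|h\|_X=2^{-L_i}\|h\|_X$.

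Thus $\mathcal A_i$ makes two calls to $\mathcal A_{i-1}$ and $2^id\min\{L,\Gamma(d)\}\log^{O(1)}(dL)$ further queries. The last index has $2^i=O(L)$, and the bound follows.
\end{proof}

\section{RPU Learning with Comparison Queries}
A point is \textit{inferred} if all consistent $h\in H_d$ have the same strict sign on it. Our classifiers label the inferred points and abstain elsewhere, so they are always reliable. It remains to show that they are useful.

\subsection{Active Learning}
Theorem~\ref{thm:margin} does not say which of its labels are correct. Anti-concentration lets us certify almost all of them.

\begin{lemma}\label{lem:certify}
Let $X$ be a finite subset of a ball of radius $R$. Suppose every closed slab of width $2\alpha\le2R$ contains fewer than $k$ points of $X$, and put $L=\log(4dR/\alpha)$. Then $\tilde O(dL\min\{L,\Gamma(d)\})$ queries infer all but $2k$ points of $X$.
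\end{lemma}
\begin{proof}
Choose $L'=\Theta(L)$ with $2^{L'}\ge3\rho R/\alpha$, where $\rho=(dL')^{O(1)}$ is the factor in Corollary~\ref{cor:rank}. Run Theorem~\ref{thm:margin} with parameter $L'$ to obtain classes $X_+$ and $X_-$. Order $X_+$ by Corollary~\ref{cor:rank} with parameter $L'$. We claim that every $y$ in position $k$ or later is inferred to be positive.

Let $h\in H_d$ be consistent. Its values on $X$ differ by at most $2R$. If $\|h\|_X>4R$, then $|h|>\|h\|_X/2$ on $X$, so all the predicted signs are correct. Otherwise $\min_{X_+}h\ge-4R\,2^{-L'}$. Put $f=h-\min_{X_+}h$. The first $k$ points cannot all lie in the slab $0\le f\le2\alpha$, so $2\alpha<\rho(f(y)+2R\,2^{-L'})$. Therefore
\[
h(y)>2\alpha/\rho-6R\,2^{-L'}\ge0 .
\]
The class $X_-$ is treated symmetrically.
\end{proof}

We use the following standard consequence of relative uniform convergence.
\begin{fact}[\cite{LLS}]\label{fact:vc}
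Consider a family of sets of VC dimension $O(d)$, and let $\beta\in(0,1)$. Draw $n\ge C(d\log(2/\beta)+\log(1/\delta))/\beta$ independent samples, for a large enough constant $C$. With probability $1-\delta$, every set in the family of measure at most $\beta$ contains fewer than $4\beta n$ samples.
\end{fact}
Set
\[
R=16c_1d/\eps,\qquad\alpha=\eps/(32c_2),\qquad k=\eps n/8,
\]
where we may assume that $k$ is an integer. Call a pool of $n$ points \textit{regular} if, in some affine coordinates,
\begin{enumerate}
\item[(R1)] all but at most $k$ of the points have norm at most $R$, and
\item[(R2)] every closed slab of width $2\alpha$ contains fewer than $k$ of the points.
\end{enumerate}
Under $D'$, the exterior of this ball has measure at most $\eps/16$, and each such slab has measure at most $\eps/32$. By a Chernoff bound and Fact~\ref{fact:vc}, the pool is regular in the coordinates of $D'$ with probability $1-\delta/4$, once $n\ge C(d\log(1/\eps)+\log(1/\delta))/\eps$.

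To pass from the pool to the distribution, we use the compression argument of Littlestone and Warmuth \cite{LW}.
\begin{lemma}\label{lem:gen}
Let $q\ge1$ and $n\ge C(q\log(q/\eps)+\log(1/\delta))/\eps$. With probability $1-\delta/2$, the following holds for every list of at most $q$ answered queries on the pool. If the list leaves at most $\eps n/2$ pool points uninferred, then its uninferred region has measure at most $\eps$.
\end{lemma}
\begin{proof}
Described by pool indices and answers, there are at most $(n+1)^{2q}$ lists. Fix one, and condition on the at most $2q$ points it mentions. This determines its uninferred region. At least $3n/4$ independent pool points remain. If the region has measure above $\eps$, then by a Chernoff bound it contains at most $\eps n/2$ of them with probability at most $e^{-\eps n/24}$. A union bound finishes the proof.
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:main}, active part]
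With $L=\log(2c_1c_2d/\eps)$, any $(c_1,c_2)$-ACC distribution can be RPU-learned with $q=\tilde O(dL\min\{L,\Gamma(d)\})$ queries on a pool of size $O((q\log(q/\eps)+\log(1/\delta))/\eps)$.
\end{theorem}
\begin{proof}
The learner looks for coordinates in which the pool is regular, which takes no queries. If there are none, it abstains everywhere. Otherwise it applies Lemma~\ref{lem:certify} to the points of norm at most $R$. Here $\log(4dR/\alpha)=O(L)$, and at most $3k\le\eps n/2$ pool points remain uninferred. Now apply Lemma~\ref{lem:gen}.
\end{proof}

When two-dimensional projections have bounded density, Lemma~\ref{lem:cut} alone determines the normal vector to high accuracy.
\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Put $\omega=1/(16c_3R)$, $\zeta=\alpha\omega/(1000dR^2)$, and $\xi=\zeta^2/(2d)$. Let $X$ be the set of pool points of norm at most $R$. In addition to (R1) and (R2), we require:
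\begin{enumerate}
\item[(R3)] for all orthonormal $c,z$ there are $x,y\in X$ with $|\ip{c,x-y}|\le\xi$ and $|\ip{z,x-y}|\ge\omega$.
\end{enumerate}
For a pool of the stated size, (R3) holds with probability $1-\delta/4$ in the coordinates of $D'$, provided (R1) does. Indeed, some slab of width $\xi$ orthogonal to $c$ contains at least $n\xi/(4R)$ points of $X$. On the other hand, the preimage of a $\xi\times\omega$ rectangle under an orthogonal projection has measure at most $\xi/(16R)$. By Fact~\ref{fact:vc}, each such set contains fewer than $n\xi/(4R)$ points.

The learner chooses coordinates satisfying (R1)--(R3), and abstains if there are none. For $h=\ip{v,\cdot}+b\in H_d$, the function $f=\ip{v,\cdot}/\zeta$ has the same comparisons as $h$ and fits $\phi(x)=x/\zeta$ at scale $1$. Apply Lemma~\ref{lem:cut} with the single set $X$ and accuracy $\zeta$. This costs $O(d\log(dR/\zeta))$ comparisons. Let $c$ be a unit vector of which $z_1$ is a multiple. As $\|z_1\|\le2d$, every consistent $v$ and all $x,y\in X$ satisfy
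\[
|\ip{c,x-y}|\le\xi\quad\Longrightarrow\quad|\ip{v,x-y}|\le106\,d\zeta R .
\]
By (R3), the component of $v$ orthogonal to $c$ has norm at most $107d\zeta R/\omega$. So $v$ is within $\alpha/(4R)$ of $c$ or of $-c$.

List $X$ by $\ip{c,\cdot}$. By (R2), points at least $k$ places apart differ by more than $2\alpha$ in direction $c$. Comparing the first and last points therefore determines the sign of $c$. After that, all consistent hypotheses order points at least $k$ places apart strictly and in the same way. A binary search over every $k$th point, using $O(\log(1/\eps))$ label queries, leaves at most $3k$ points of $X$ uninferred. In total at most $4k=\eps n/2$ pool points are uninferred, and Lemma~\ref{lem:gen} applies.
\end{proof}

\subsection{Passive Learning}
For the passive bound we combine greedy subsequences with the stable compression argument of Bousquet, Hanneke, Moran, and Zhivotovskiy \cite{BHMZ}.
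\begin{theorem}[Restatement of Theorem~\ref{thm:main}, passive part]
With $L=\log(2c_1c_2d/\eps)$, any $(c_1,c_2)$-ACC distribution can be RPU-learned from the labels and comparisons of $O((dL+\log(1/\delta))/\eps)$ samples.
\end{theorem}
\begin{proof}
Work in the coordinates of $D'$, assume (R2), and let $h^*$ be the target. We bound the uninferred part of $\{h^*>0\}$, and may assume that this set has measure above $\eps/4$. Since $h^*(x)$ has no atoms, there is $t>0$ with $\Pr[0<h^*(x)\le t]=\eps/4$. With probability $1-\delta/8$, at least $k$ samples lie in this strip. Let $A=\{x:h^*(x)>t,\ \|x\|\le R\}$. For any sample $y\in A$ and any consistent $h$, those $k$ samples satisfy $0\le h\le h(y)$. By (R2), $h(y)>2\alpha$.

List the samples in $A$ by increasing $h^*$, and let $Y$ be their greedy subsequence for $\phi(x)=x/\alpha$. The volume is at most $d\log(R/\alpha)$ by Hadamard's inequality. So $|Y|\le K$ for a fixed $K=O(dL)$, by Lemma~\ref{lem:greedy}. If $Y$ covers a point $x\in\R^d$ at $y_i$, then \eqref{eq:cover} gives $h(x)\ge h(y_i)/2-\alpha/2>0$ for every consistent $h$. Thus covered points are inferred.

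Split the sample into $2K$ fixed groups of equal size. Some $K$ groups contain $Y$. Then $Y$ is also the greedy subsequence of those groups alone, and it covers every point of $A$ in the other groups. By a union bound over the choice of groups, the uncovered part of $A$ has measure above $\eps/8$ with probability at most $4^K(1-\eps/8)^{n/2}\le\delta/8$. The negative side is symmetric. With probability $1-\delta$, the uninferred measure is at most $2(\eps/4+\eps/8)+\eps/16<\eps$.
\end{proof}

\subsection{Point Location}
\begin{proof}[Proof of Corollary~\ref{cor:ldt}]
Let $X$ be the set of normal vectors. A query point $z$ defines the function $h=\ip{z,\cdot}$, which is affine in the coordinates of $D'$. Now put $R=c_1dn^2$ and $\alpha=(c_2R)^{-2}$. With probability $1-1/n$, all of $X$ lies in the ball of radius $R$.

By a net argument, there are $(CR/\alpha)^{d+1}$ slabs of width $4\alpha$ such that, within this ball, every slab of width $2\alpha$ is contained in one of them. The probability that one of them contains $k$ points of $X$ is at most $(CR/\alpha)^{d+1}(2c_2\alpha n)^k$. This is at most $1/n$ for some $k=O(d)$, and we may assume $n>2k$.

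If both events hold, first query the exact signs of any $k$ points. They do not lie on a hyperplane, so they all vanish only if $z=0$. Otherwise apply Lemma~\ref{lem:certify}, and query the at most $2k$ remaining points directly. If either event fails, query all $n$ points. This adds at most $2$ to the expected depth.
\end{proof}

\section{Further Directions}
\subsection{Removing the Subpolynomial Factor}
The factor $\Gamma(d)$ arises because each level of the recursion in Theorem~\ref{thm:sort} loses a polylogarithmic factor. We do not know whether $O(d\log(d/\eps))$ queries suffice for all ACC distributions with $c_1,c_2=O(1)$.

\subsection{Computational Efficiency}
Our active learners use exact centroids, maximal bases, and searches for good samples and coordinates. It would be interesting to achieve the same query bounds in polynomial time.

\subsection{Instances without Margin}
The arrangements arising from $k$-SUM have small coefficients, but the query point need not have inverse polynomial margin. Theorem~\ref{thm:margin} therefore does not improve the decision trees of \cite{KLM}. Can peeling be adapted to that setting?

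\begin{thebibliography}{99}
\bibitem{AMM} N.~Alon, S.~Moran, and S.~Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.
\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \textit{J. Comput. Syst. Sci.}, 2008.
\bibitem{BL} M.-F. Balcan and P.~Long. Active and passive learning of linear separators under log-concave distributions. In \textit{COLT}, 2013.
\bibitem{BHMZ} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \textit{COLT}, 2020.
\bibitem{CA} V.~Cohen-Addad, T.~d'Orsi, A.~Gupta, G.~Guruganesh, E.~Lee, R.~Paes Leme, D.~Panigrahi, M.~R. Pittu, J.~Schneider, and D.~Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
\bibitem{EW} R.~El-Yaniv and Y.~Wiener. Active learning via perfect selective classification. \textit{J. Mach. Learn. Res.}, 2012.
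\bibitem{Gru} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \textit{Pacific J. Math.}, 1960.
\bibitem{HKL} M.~Hopkins, D.~Kane, and S.~Lovett. The power of comparisons for actively learning linear classifiers. In \textit{NeurIPS}, 2020. arXiv:1907.03816.
\bibitem{noise} M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Noise-tolerant, reliable active classification with comparison queries. In \textit{COLT}, 2020. arXiv:2001.05497.
\bibitem{point} M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Point location and active learning: Learning halfspaces almost optimally. In \textit{FOCS}, 2020. arXiv:2004.11380.
\bibitem{memory} M.~Hopkins, D.~Kane, S.~Lovett, and M.~Moshkovitz. Bounded memory active learning through enriched queries. In \textit{COLT}, 2021. arXiv:2102.05047.
\bibitem{KL} J.~Kahn and N.~Linial. Balancing extensions via Brunn--Minkowski. \textit{Combinatorica}, 1991.
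\bibitem{KLM} D.~Kane, S.~Lovett, and S.~Moran. Near-optimal linear decision trees for $k$-SUM and related problems. \textit{J. ACM}, 2019.
\bibitem{KLMZ} D.~Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. In \textit{FOCS}, 2017. arXiv:1704.03564.
\bibitem{KMT} S.~Kulkarni, S.~Mitter, and J.~Tsitsiklis. Active learning using arbitrary binary valued queries. \textit{Machine Learning}, 1993.
\bibitem{LLS} Y.~Li, P.~Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \textit{J. Comput. Syst. Sci.}, 2001.
\bibitem{LW} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \textit{Random Structures \& Algorithms}, 2007.
\bibitem{RS} R.~Rivest and R.~Sloan. Learning complicated concepts reliably and usefully. In \textit{AAAI}, 1988.
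\end{thebibliography}

\end{document}
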